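# A Short Regret Analysis for Sleeping Experts with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning with sleeping experts and feedback graphs when the losses may depend on the set of awake experts. The main theorem of Cortes et al. (2019) bounds the regret of their UCB-SLG algorithm in terms of clique coverings. We give a short proof from first principles, made of one Gaussian integral and a count of the selections within a clique. It also improves the dependence on the gaps and on the number of experts.

The published bound weights each awake set by its probability. We prove it with a constant proportional to the inverse of the smallest probability, and show by a two-expert example that this dependence is necessary: with an absolute constant, the published statement is false. The same argument covers the two other algorithms of that work.

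## 1. Introduction

In many sequential decision problems, only some actions are available at a given round, and playing one action reveals the losses of others. The first feature is modeled by sleeping experts (Kleinberg et al., 2008) and the second by feedback graphs (Mannor & Shamir, 2011).

For stochastic losses and a fixed graph, Caron et al. (2012) extended the UCB analysis of Auer et al. (2002) and bounded the regret by a sum over a clique covering. Hu et al. (2019) modified their algorithm so that the whole bound scales with the number of cliques. Lykouris et al. (2020) obtained bounds in terms of inverse gaps over independent sets, with an extra logarithmic factor that Mehta (2023) later reduced.

Cortes et al. (2019) combined the two models and let the losses depend on the awake set. Their main result, Theorem 3 of that paper, is a clique covering bound for an algorithm called UCB-SLG. Its proof follows that of Caron et al. (2012), which is the shortest proof of such a bound that we know.

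In this work, we give a simpler proof. UCB-SLG starts its counters at one, and such a counter is exactly the normalization produced by a Gaussian mixture of exponential supermartingales. One integral therefore controls the estimates of the unmodified algorithm. It accounts at once for sleeping, adaptive observation, correlated losses and initialization.

The tools are not new. The method of mixtures goes back to Robbins & Siegmund (1970) and was developed by de la Peña et al. (2004). Abbasi-Yadkori et al. (2011) used it to design a variant of UCB. The comparison of the chosen expert with the best one is that of Auer et al. (2002). Summing confidence widths until they fall below the smallest gap is familiar from combinatorial bandits (e.g., Wang & Chen, 2017). Our contribution is the short analysis obtained by combining them, together with a correction of the role of the awake set probabilities.

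Section 2 fixes the notation. Section 3 states the main guarantee, shows that the correction is necessary, and compares the proofs. Sections 4 and 5 treat independent losses and abstention. All proofs are in the appendices, and Appendix A alone is the complete proof of the main theorem.

## 2. Preliminaries

There are $K$ experts. At round $t$, the environment draws a non-empty awake set $A^t\in\{\mathtt A_1,\dots,\mathtt A_p\}$ and losses $L_t(i)\in[0,1]$, $i\in[K]$. These draws are i.i.d. over time, with an arbitrary joint distribution within a round. We write $A^t=\mathtt A_{k_t}$, $p_k=\mathbb P[k_t=k]>0$ and $p_{\min}=\min_k p_k$.

Each set $\mathtt A_k$ carries a fixed directed graph $G_k$ with all self-loops. The learner sees $A^t$, selects $I_t\in A^t$, and observes the losses of the out-neighbors of $I_t$ in $G_{k_t}$. A *clique* is a set of vertices that all observe each other. A *clique covering* $\mathcal C_k$ is a family of cliques of $G_k$ whose union is $\mathtt A_k$.

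Let $\nu_{k,i}=\mathbb E[L_t(i)\mid k_t=k]$, let $i^*(k)$ minimize $\nu_{k,i}$ over $\mathtt A_k$, and set

$$\overline\Delta_{k,i}=\nu_{k,i}-\nu_{k,i^*(k)},\qquad \mathtt B_k=\{i\in\mathtt A_k:\overline\Delta_{k,i}=0\},\qquad n_k=|\mathtt A_k\setminus \mathtt B_k|.$$

For a clique $C$ of $G_k$, we denote by $\delta_{k,C}$ and $\Delta_{k,C}$ the smallest and largest gaps in $C\setminus\mathtt B_k$. Cliques for which this set is empty are omitted from all sums.

The choice of $I_t$, including tie-breaking, uses only earlier rounds, $A^t$, and independent randomness. Thus, if $\mathcal F_t$ is generated by the first $t-1$ rounds, $A^t$ and $I_t$, then $\mathbb E[L_t(i)\mid\mathcal F_t]=\nu_{k_t,i}$. With $g_t=\overline\Delta_{k_t,I_t}$, the *generalized sleeping regret* is therefore

$$\mathrm R_T=\sum_{t=1}^T\sum_{k=1}^p p_k\,\mathbb E\big[L_t(I_t)-L_t(i^*(k))\mid k_t=k\big]=\mathbb E\Big[\sum_{t=1}^T g_t\Big].$$

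All algorithms below maintain *estimators* $(O,\widehat\nu)$, with $O(0)=1$. Cortes et al. (2019) do not specify $\widehat\nu(0)$, and we allow any value in $[0,1]$. An update at round $t$ with loss $L$ sets

$$O(t)=O(t-1)+1,\qquad O(t)\,\widehat\nu(t)=O(t-1)\,\widehat\nu(t-1)+L. \tag{1}$$

An estimator that is not updated keeps its value. Its *slack* at round $t$ is $S(t-1)=\sqrt{5\log t/O(t-1)}$.

## 3. Dependent losses and awake sets

### 3.1. The UCB-SLG algorithm

UCB-SLG keeps an estimator $(O_{k,i},\widehat\nu_{k,i})$ for each $k\in[p]$ and $i\in\mathtt A_k$. When $k_t=k$, it selects

$$I_t\in\operatorname*{argmin}_{i\in\mathtt A_k}\ \widehat\nu_{k,i}(t-1)-S_{k,i}(t-1),$$

and updates the estimator $(k,j)$ for each observed expert $j$.

**Theorem 1** *For all $T\ge1$, the regret of* UCB-SLG *satisfies*

$$\mathrm R_T\le 20\log T\sum_{k=1}^p\min_{\mathcal C_k}\sum_{C\in\mathcal C_k}\min\Big\{\frac{\Delta_{k,C}}{\delta_{k,C}^2},\frac{2}{\delta_{k,C}}\Big\}+4\sum_{k=1}^p p_k\sqrt{n_k}.$$

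Theorem 3 of Cortes et al. (2019) states, under the same assumptions, that

$$\mathrm R_T=O(H\log T),\qquad\text{where } H=\sum_{k=1}^p p_k\min_{\mathcal C_k}\sum_{C\in\mathcal C_k}\frac{\Delta_{k,C}}{\delta_{k,C}^2}. \tag{2}$$

Since $1\le p_k/p_{\min}$, Theorem 1 gives

$$\mathrm R_T\le \frac{20}{p_{\min}}\,H\log T+4\sum_{k=1}^p p_k\sqrt{n_k}. \tag{3}$$

This proves (2) for every instance as $T\to\infty$. The original proof absorbs an additive term $4\sum_k p_kn_k$ in the $O(\cdot)$, and ours is no larger. Theorem 1 also replaces $\Delta_{k,C}/\delta_{k,C}^2$ by $2/\delta_{k,C}$ whenever that is smaller.

### 3.2. The awake set probabilities

Cortes et al. (2019) read (2) more strongly. Their proof ends with the constant $20$ in place of $20/p_{\min}$, so that a rare awake set would contribute little to the coefficient of $\log T$. We do not prove that version, because it is false.

**Theorem 2** *For each $\varepsilon\in(0,1/2]$, there is an instance with $K=p=2$ and $H=p_{\min}=\varepsilon$ on which* UCB-SLG *satisfies*

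$$\liminf_{T\to\infty}\frac{\mathrm R_T}{H\log T}\ge\frac{5}{p_{\min}}.$$

Thus no constant independent of the $p_k$ is valid in (2), whatever additive constant is allowed. The factor $20/p_{\min}$ in (3) is optimal up to a factor of four. The reason is that each awake set must be learned separately, and $p_kT$ rounds of learning cost about $\log(p_kT)$ rather than $p_k\log T$.

The extra factor $p_k$ arises near the end of Appendix C of that paper. There, a pathwise bound $s$ on a number of selections is applied to a sum of the form $\sum_t\mathbb P[E_t\mid k_t=k]$. The conditioning event changes with $t$, and the sum equals $p_k^{-1}\,\mathbb E\big[\sum_t\mathbb I\{E_t,\,k_t=k\}\big]$. The pathwise bound therefore gives only $s/p_k$.

### 3.3. Comparison with earlier proofs

The proofs of Caron et al. (2012) and Cortes et al. (2019) use the following steps:

1. Index the observed losses by sample size and treat them as an i.i.d. sequence. With awake sets and correlated experts, this requires a stopping time argument.
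2. Split the selections at a threshold tuned to the gaps.
3. Decompose a selection beyond the threshold into three events.
4. Take a union bound over the possible sample sizes.
5. Apply Hoeffding's inequality.

For UCB-SLG, the initial value in (1) needs further treatment, since the estimates are not plain empirical means.

In our proof, one integral replaces steps 1, 4 and 5 and covers the initial value. One chain of inequalities replaces steps 2 and 3. The only probabilistic inequalities used are Markov's and a union bound over the experts.

Short proofs based on a single event on which all confidence intervals hold are also known (Lykouris et al., 2020; Krishnamurthy, 2025). They take a concentration inequality as input and, as written, use a slack tuned to the horizon. The slack of UCB-SLG starts at zero, so that event need not be likely here.

## 4. Independent losses and awake sets

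Suppose now that the awake sets are independent of the losses, whose means are $\mu_1<\dots<\mu_K$. Write $\Delta_{i,j}=\mu_j-\mu_i$. The graph on $A^t$ may now depend on the first $t-1$ rounds.

The AUER-N algorithm keeps a single estimator $(Q_j,\widehat\mu_j)$ per expert. It selects the awake expert with the least estimate minus slack, and updates all observed experts. Its sleeping regret is $\mathrm r_T=\mathbb E\big[\sum_{t\le T}(\mu_{I_t}-\mu_{\min A^t})\big]$. Let $T_j(t)$ count the selections of $j$ in the first $t$ rounds.

**Theorem 3** *For all $T\ge 1$, the regret of* AUER-N *satisfies*

$$\mathrm r_T\le\sum_{j=2}^K\frac{40\log T}{\Delta_{j-1,j}}\,\mathbb E\Big[\max_{t\in[T]}\frac{T_j(t)}{Q_j(t)}\Big]+4\sum_{j=2}^K\Delta_{1,j}.$$

This is Theorem 1 of Cortes et al. (2019), with the same constants. Reading $Q_j$ as the number of observations, without the initial one, only enlarges the bound. Our proof needs neither their counters for pairs of experts nor their extension of the double sum inequality of Kleinberg et al. (2008).

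## 5. Online learning with abstention

In the abstention setting of Cortes et al. (2019), each awake set contains an additional expert $0$ with a known constant loss $c\in[0,1]$. Selecting it reveals nothing else, while selecting any other expert reveals the losses of all awake experts.

The other experts of an awake set thus share one counter and one slack. The UCB-ABS algorithm is then the rule of Section 3.1 with $\widehat\nu_{k,0}\equiv c$ and $S_{k,0}\equiv0$.

**Theorem 4** *The bound of Theorem 1 holds for* UCB-ABS*, with $\delta_{k,C}$ and $\Delta_{k,C}$ computed over $C\setminus(\{0\}\cup\mathtt B_k)$.*

This gives Theorem 4 of that paper, with the constant $20/p_{\min}$ as in (3).

## 6. Conclusion

We derived the guarantees of UCB-SLG, AUER-N and UCB-ABS from one Gaussian integral and one elementary sum. For UCB-SLG, the argument sharpens the dependence on the gaps and on the number of experts. We also showed that the rarity of an awake set does not reduce its contribution to the coefficient of $\log T$ as the published bound suggests.

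## A. UCB-SLG

This appendix proves Theorem 1, beginning with two short lemmas. We call an estimator of $\nu\in[0,1]$ *inaccurate at round $t$* if $|\widehat\nu(t-1)-\nu|>S(t-1)$. This event is determined by the first $t-1$ rounds.

**Lemma 1** *Suppose that, at each round $s$, the estimator is updated on an event in $\mathcal F_s$, on which the loss has conditional mean $\nu$ given $\mathcal F_s$. Then it is inaccurate at round $t$ with probability at most $2/t^2$.*

*Proof.* Let $D=O\cdot(\widehat\nu-\nu)$. By (1), an update adds $1$ to $O$ and adds a conditionally centered variable $X\in[-1,1]$ to $D$. For real $\lambda$, convexity gives $e^{\lambda X}\le\cosh\lambda+X\sinh\lambda$, and $\cosh\lambda\le e^{\lambda^2/2}$. Hence $\mathbb E\big[e^{\lambda D(s)-\lambda^2O(s)/2}\big]$ is non-increasing in $s$. By Tonelli's theorem, so is the expectation of

$$M(s)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{\lambda D(s)-\lambda^2O(s)/2}\,d\lambda=\frac{1}{\sqrt{O(s)}}\exp\Big(\frac{O(s)\,(\widehat\nu(s)-\nu)^2}{2}\Big).$$

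Thus $\mathbb E[M(t-1)]\le\sqrt e<2$. Since $O(t-1)\le t$, inaccuracy at round $t$ forces $M(t-1)>t^{5/2}/\sqrt t=t^2$. Markov's inequality gives the claim. □

**Lemma 2** *Let $a\ge0$ and $0<\delta\le\Delta$. If $x_1,x_2,\ldots\in\{0\}\cup[\delta,\Delta]$ satisfy $x_m\le\sqrt{a/m}$, then $\sum_m x_m\le a\min\{\Delta/\delta^2,\,2/\delta\}$.*

*Proof.* Only terms with $m\le u=a/\delta^2$ can be non-zero. The sum is therefore at most $u\Delta$, and also at most $\int_0^u\sqrt{a/x}\,dx=2a/\delta$. □

*Proof.* [Theorem 1] Lemma 1 applies to each estimator $(k,i)$ with $\nu=\nu_{k,i}$, because its updates are determined by $(k_t,I_t)$ and occur only when $k_t=k$.

Call round $t$ *regular* if $g_t\le2S_{k_t,I_t}(t-1)$. If $k_t=k$ and the estimators of $I_t$ and $i^*(k)$ are both accurate, the round is regular. Indeed, omitting the argument $t-1$, the selection rule gives

$$\nu_{k,I_t}-2S_{k,I_t}\le\widehat\nu_{k,I_t}-S_{k,I_t}\le\widehat\nu_{k,i^*(k)}-S_{k,i^*(k)}\le\nu_{k,i^*(k)}. \tag{4}$$

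*Irregular rounds.* In an irregular round with $k_t=k$, we have $I_t\notin\mathtt B_k$. Hence one of the $n_k+1\le2n_k$ estimators $(k,i)$ with $i\in(\mathtt A_k\setminus\mathtt B_k)\cup\{i^*(k)\}$ is inaccurate. Since $k_t$ is independent of the past and $g_t\le1$, Lemma 1 bounds the expected cost of these rounds by

$$\sum_{t\ge1}p_k\min\Big\{1,\frac{4n_k}{t^2}\Big\}\le p_k\int_0^\infty\min\Big\{1,\frac{4n_k}{x^2}\Big\}dx=4p_k\sqrt{n_k}.$$

*Regular rounds.* Fix a clique $C$ of $G_k$, and let $t\le T$ be the $m$-th round with $k_t=k$ and $I_t\in C$. Each of the previous $m-1$ such rounds revealed the loss of expert $I_t$, so $O_{k,I_t}(t-1)\ge m$. Set $x_m=g_t$ if round $t$ is regular, and $x_m=0$ otherwise. Then $x_m\le\sqrt{20\log T/m}$, and Lemma 2 gives

$$\sum_m x_m\le20\log T\,\min\Big\{\frac{\Delta_{k,C}}{\delta_{k,C}^2},\frac2{\delta_{k,C}}\Big\}.$$

Summing over the cliques of a minimizing covering, adding the irregular rounds, and summing over $k$ proves the theorem. □

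## B. Lower bound for UCB-SLG

*Proof.* [Theorem 2] Let $\mathtt A_1=\{1,2\}$ have probability $\varepsilon$, and let $\mathtt A_2=\{1\}$. The graphs have only self-loops. Expert 1 always has loss $0$ and expert 2 always has loss $1$. Then $H=p_{\min}=\varepsilon$ and $\mathrm R_T=\mathbb E[N_T]$, where $N_T$ counts the selections of expert 2 in the first $T$ rounds.

Almost surely, $\mathtt A_1$ occurs $(\varepsilon/2+o(1))T$ times in $(T/2,T]$. Fix such a realization, and consider any large $T$ with $N_T\le5\log T$. Expert 1 is then selected from $\mathtt A_1$ at least $\varepsilon T/4$ times in $(T/2,T]$. At the last such round $t$, we have $O_{1,1}(t-1)\ge\varepsilon T/4$ and $O_{1,2}(t-1)\le N_T+1$. Since all estimates lie in $[0,1]$, the selection of expert 1 implies

$$-\sqrt{\frac{20\log T}{\varepsilon T}}\le1-\sqrt{\frac{5\log(T/2)}{N_T+1}}.$$

It follows that $N_T\ge(5-o(1))\log T$. For the remaining large $T$, we have $N_T>5\log T$. Thus $\liminf_T N_T/\log T\ge5$ almost surely, and Fatou's lemma gives $\liminf_T\mathrm R_T/\log T\ge5$. Dividing by $H=p_{\min}$ gives the result. □

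## C. AUER-N

*Proof.* [Theorem 3] Here we set $g_t=\mu_{I_t}-\mu_{\min A^t}$, $\rho_j=\max_{t\in[T]}T_j(t)/Q_j(t)$ and $\Gamma=\sum_{j=2}^K\Delta_{1,j}$. Selecting expert 1 costs nothing. Selecting $j\ge2$ gives $g_t\in\{0\}\cup[\Delta_{j-1,j},\Delta_{1,j}]$. The first selections of the experts, which include round 1, thus cost at most $\Gamma$ in total.

Call round $t$ regular if $g_t$ is at most twice the slack of $I_t$. If round $t\le T$ is the $(m+1)$-th selection of $j$, with $m\ge1$, then $m=T_j(t-1)\le\rho_jQ_j(t-1)$. If it is also regular, then $g_t\le\sqrt{20\rho_j\log T/m}$. By Lemma 2, applied pathwise, these rounds cost at most $40\rho_j\log T/\Delta_{j-1,j}$.

In an irregular round, the chain (4) shows that the estimator of $I_t$ or that of $\min A^t$ is inaccurate. Hence

$$g_t\le\sum_{j=2}^K\Delta_{1,j}\,\mathbb I\{j\text{ is inaccurate}\}+\Delta_{1,K}\,\mathbb I\{\min A^t\text{ is inaccurate}\}.$$

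Lemma 1 applies with $\nu=\mu_j$, and $A^t$ is independent of the past. Each indicator therefore has expectation at most $2/t^2$. The irregular rounds $t\ge2$ cost at most $4\Gamma\sum_{t\ge2}t^{-2}\le3\Gamma$ in expectation. Adding the three contributions gives the bound. □

## D. UCB-ABS

*Proof.* [Theorem 4] Expert 0 has an exact estimate and is never inaccurate, while Lemma 1 applies to all other experts. Hence (4) and the bound on irregular rounds hold as in Appendix A. A regular round with $I_t=0$ costs nothing, since $g_t\le2S_{k_t,0}=0$. The remaining regular rounds are bounded as in Appendix A, using the cliques $C\setminus\{0\}$. □
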